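# Hardness of Fully Decentralized Learning in Symmetric Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry of the state matrix has been proposed as an easily checked structure under which players can tune their own feedback gains without communication. The proposal assumes a white initial state, and we show that symmetry alone is not enough. Even for symmetric, strictly diagonally dominant state matrices, computing a Nash equilibrium to a fixed constant accuracy is PPAD-complete. This holds on bounded-degree networks with independent initial states whose variances take two fixed values. Without the degree bound, it holds when a single player has a polynomially larger variance than the rest. The construction also gives a game whose only equilibrium is unstable under projected gradient descent for every common step size. The departure from whiteness cannot be made arbitrarily small. For every symmetric negative definite state matrix, the equilibrium is unique if the initial covariance has condition number at most $5/4$. If the game parameters are also polynomially bounded, a decentralized rule using exact costs and marginal costs approximates it in polynomially many steps.

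## 1. Introduction

In power distribution systems and other large networks, feedback gains are increasingly set by local devices. Each device observes its own state and pursues its own objective. Whether such devices can reach an equilibrium in reasonable time depends on the structure of the system that connects them.

For linear quadratic (LQ) games with full state feedback, policy gradient methods can avoid equilibria or cycle (Mazumdar et al., 2020; Thömmes et al., 2026). When players observe only their own states, positive results have been obtained from potential or near-potential structure, with decoupled dynamics and a finite horizon (Hosseinirad et al., 2023; Plank and Zhang, 2026). With general coupled dynamics, even finding a stabilizing decentralized controller with bounded gains is NP-hard (Blondel and Tsitsiklis, 1997).

Jiang, Cui, Zhang, and Cortés (2023) identified a coupled setting that appears to avoid these difficulties. The state matrix is symmetric and negative definite, and each player chooses one scalar gain, so every action profile is stabilizing. For a white initial state, they proved that a pure strategy Nash equilibrium exists. They conjectured that it is unique under strict diagonal dominance, and proposed projected gradient descent for learning it. They left non-white initial states as an open direction.

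In this paper, we show how far this approach can extend in that direction. Our main result, Theorem 1, is that the game becomes PPAD-complete, even at constant accuracy and under strict diagonal dominance. It is therefore as hard as finding a Nash equilibrium of a general finite game (Daskalakis et al., 2009). Unless PPAD problems are solvable in polynomial time, no efficient learning rule covers this class, whether decentralized or not. To our knowledge, this is the first computational lower bound for this game. A constant condition number of the initial covariance suffices for hardness. Theorems 2 and 4 show that this constant cannot be brought close to one: uniqueness and efficient learning persist up to condition number $5/4$, whatever the number of players.

The key step is to create one-way influence inside a symmetric network. Two strongly coupled players, disturbed at two frequencies, can be made indifferent to first order about how they split their control effort. The split then serves as the mixed strategy of a player in a finite game. A weak symmetric link between two such pairs transmits incentives, and the phases of the disturbances set the strength of each direction independently.

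Section 2 states the game and its first-order conditions. Section 3 proves hardness and uniqueness. Section 4 treats learning dynamics, and Section 5 concludes.

## 2. Problem Setup

Consider $n$ players with dynamics and costs

$$\dot x=Ax+u,\qquad u_i=-k_ix_i,\qquad J_i(k)=\mathbb E\int_0^\infty\big(x_i^2+\rho_iu_i^2\big)\,dt .$$

Player $i$ chooses $k_i\in[0,\bar k_i]$, where $\bar k_i>0$ and $\rho_i\ge0$.

**Assumption 1 (Structure).** The matrix $A$ is symmetric negative definite, and $\Sigma:=\mathbb E[x(0)x(0)^T]$ is positive definite.

Jiang et al. (2023) study $\Sigma=I$. We write $\kappa:=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. A profile $k$ is an *$\varepsilon$-Nash equilibrium* if $J_i(k)\le(1+\varepsilon)J_i(k_i',k_{-i})$ for every $i$ and every action $k_i'$. For $U\ge1$, the game is *$U$-bounded* if the eigenvalues of $-A$, the bounds $\bar k_i$, and the nonzero weights $\rho_i$ all lie in $[1/U,U]$.

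Let $K=\operatorname{diag}(k)$ and $\partial_j=\partial/\partial k_j$. Define

$$M=K-A,\quad G(\omega)=(M+\mathrm i\omega I)^{-1},\quad \Gamma=G\Sigma G^*,\quad g_i=\operatorname{Re}G_{ii},\quad f_i=(M^{-1})_{ii}.$$

Then $G^T=G$ and $0<g_i\le f_i$. Write $\langle h\rangle=\frac1{2\pi}\int_{\mathbb R}h(\omega)\,d\omega$. By Parseval's identity, $J_i=(1+\rho_ik_i^2)X_i$ with $X_i=\langle\Gamma_{ii}\rangle$. From $\partial_jG=-Ge_je_j^TG$ we obtain

$$F_i:=\tfrac12\partial_i\log J_i=\frac{\rho_ik_i}{1+\rho_ik_i^2}-r_i,\qquad r_i:=-\frac{\partial_iX_i}{2X_i}=\frac{\langle g_i\Gamma_{ii}\rangle}{\langle\Gamma_{ii}\rangle},\tag{1}$$

$$-X_i\,\partial_jr_i=\big\langle\operatorname{Re}(G_{ij}^2)\,\Gamma_{ii}+2(g_i-r_i)\operatorname{Re}(G_{ij}\Gamma_{ji})\big\rangle .\tag{2}$$

The white cost formula of Jiang et al. (2023, Lemma 1) and its derivative in $k_i$ read

$$\langle(GG^*)_{ii}\rangle=f_i/2,\qquad\langle g_i(GG^*)_{ii}\rangle=f_i^2/4.\tag{3}$$

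In particular, $f_i/(2\kappa)\le r_i\le f_i$.

Call $k$ *$\eta$-stationary* if $\|k-[k-F(k)]\|_\infty\le\eta$, where $[\cdot]$ projects onto the action box. Equivalently, for every $i$,

$$k_i>\eta\ \Rightarrow\ F_i\le\eta,\qquad k_i<\bar k_i-\eta\ \Rightarrow\ F_i\ge-\eta.\tag{4}$$

**Lemma 1 (Equilibria and stationarity).** *Nash equilibria exist and are exactly the $0$-stationary profiles. In a $U$-bounded game, for $\eta,\varepsilon\in(0,1]$:*

1. *every $\eta^2/(4U^2)$-Nash equilibrium is $\eta$-stationary;*
2. *every $\varepsilon/\mathrm{poly}(U,\kappa)$-stationary profile is an $\varepsilon$-Nash equilibrium, for a suitable fixed polynomial.*

**Proof.** If $\rho_i=0$, then $F_i<0$ everywhere. Otherwise put $p=\rho_ik_i^2/(1+\rho_ik_i^2)$, and let $G^0,\Gamma^0$ be the values of $G,\Gamma$ at $k_i=0$. By the Sherman–Morrison formula,

$$J_i=\Big\langle\frac{(1+\rho_ik_i^2)\Gamma^0_{ii}}{|1+k_iG^0_{ii}|^2}\Big\rangle=\Big\langle\frac{\Gamma^0_{ii}}{1-p+2\operatorname{Re}(G^0_{ii})\sqrt{p(1-p)/\rho_i}+|G^0_{ii}|^2p/\rho_i}\Big\rangle .$$

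The last denominator is positive and concave in $p$. Hence the integrand, and therefore $J_i$, is log-convex in $p$. Since $F_i<0$ at $k_i=0$, stationarity is equivalent to optimality. Existence follows from Brouwer's theorem.

For item 1, (2) gives $|\partial_iF_i|\le4U^2$. If (4) fails, a feasible step of length $\eta/(4U^2)$ lowers $\log J_i$ by more than $\eta^2/(4U^2)$.

For item 2, note that $r_i\ge r_0:=1/(4U\kappa)$. If $\eta\le r_0/(4U)$, then (4) forces $k_i>r_0/(2U)>\eta$, so $F_i\le\eta$. If also $F_i\ge-\eta$, then $\rho_i>0$, and convexity bounds the possible decrease of $\log J_i$ by $2\eta/p'(k_i)\le\eta\,\mathrm{poly}(U,\kappa)$. Otherwise only an increase of $k_i$ can help, and $k_i\ge\bar k_i-\eta$. As $F_i\ge-U$, the decrease is then at most $2U\eta$. ∎

## 3. Pure Strategy Nash Equilibria

We first show that equilibria are hard to find, and then that they are unique when $\Sigma$ is close to white.

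### 3.1 Hardness of Nash Equilibrium

**Theorem 1 (PPAD-completeness).** *There are absolute constants $\varepsilon_0>0$, $U$, and $\kappa_0$ for which the following problem is PPAD-complete: given a $U$-bounded game with rational data and strictly diagonally dominant $A$, find an $\varepsilon_0$-Nash equilibrium. It remains PPAD-complete under any one of these restrictions.*

*(a) Each row of $A$ has at most $U$ nonzero entries, and $\Sigma$ is diagonal with diagonal entries in $\{1,\kappa_0\}$.*

*(b) $\Sigma=\operatorname{diag}(\kappa,1,\dots,1)$ with $\kappa\le\kappa_0n^2$.*

*(c) $-A$ is a weighted Laplacian of degree at most $U$ plus a positive diagonal matrix, $\Sigma$ is block diagonal with blocks of size at most two, and $\kappa\le2\kappa_0+1$.*

We reduce from the following result. For some constant accuracy, finding an approximate Nash equilibrium of a polymatrix game of degree three with two actions per player is PPAD-complete (Rubinstein, 2018, Theorem 1).

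In such a game, let player $p\in[m]$ use its first action with probability $(1+y_p)/2$. The advantage of its second action is an affine function $(Cy+c)_p$, where $C$ is supported on the edges of the graph. After scaling payoffs by a constant, $|C_{pq}|,|c_p|\le1$. The task is to find $y\in[-1,1]^m$ for which all the regrets

$$\max\big\{(Cy+c)_p(1+y_p)/2,\ -(Cy+c)_p(1-y_p)/2\big\}\tag{5}$$

are below a fixed positive constant.

We first work in a *two-frequency model*, specified by a matrix $L\succ0$ and positive semidefinite matrices $Q_0,Q_{1/2}$. In this model,

$$M=K+L,\qquad\Gamma(\omega)=G(\omega)Q_\omega G(\omega)^*,\qquad\langle h\rangle=h(0)+h(1/2).$$

We define $X_i$, $r_i$, $F_i$, and stationarity by the same formulas as before, and (2) still holds. Lemma 4 will convert this model into an actual game.

The building block has two players. Let $\mathbf 1=(1,1)^T$ and $\mathbf d=(1,-1)^T$. We also write $\mathbf 1$ for longer all-ones vectors. For $\ell,\beta\in(0,1)$, set

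$$L^\circ=\ell I+\ell^{-1}\mathbf d\mathbf d^T,\qquad a_\omega=\frac1{1+\ell+\mathrm i\omega},\qquad b=\frac1{1+\ell+2/\ell+\mathrm i/2},$$

$$Q_0^\circ=(1-\beta)a_0^{-2}\,\mathbf 1\mathbf 1^T,\qquad Q^\circ_{1/2}=\beta|b|^{-2}\,\mathbf d\mathbf d^T .$$

At $k=\mathbf 1$ we have $G(\omega)\mathbf 1=a_\omega\mathbf 1$ and $G(1/2)\mathbf d=b\,\mathbf d$. Thus $\Gamma(0)=(1-\beta)\mathbf 1\mathbf 1^T$, $\Gamma(1/2)=\beta\mathbf d\mathbf d^T$, and $X_i=1$. Give both players the weight $\rho^\circ$, and denote their field $F$ by $F^\circ$.

**Lemma 2 (A neutral pair).** *There are $\ell,\beta,\rho^\circ\in(0,1)$, with $\ell$ rational, and $\lambda>0$ such that:*

1. *$F^\circ(\mathbf 1)=0$ and $DF^\circ(\mathbf 1)=\lambda\mathbf 1\mathbf 1^T$;*
2. *$F_i^\circ(k)\le-(2-k_1-k_2)/40$ on $[0,1]^2$ for $i=1,2$;*
3. *$a_{1/2}^4\notin\mathbb R$, and $\tau:=g_1(1/2)-r_1$, evaluated at $k=\mathbf 1$, is nonzero.*

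**Proof.** By symmetry it suffices to treat player 1. Put $s=k_1+k_2$, $z_\omega=\ell+\mathrm i\omega$, and

$$P_\omega=s+2z_\omega+\ell(k_1+z_\omega)(k_2+z_\omega).$$

Then $G_{11}=(1+\ell(k_2+z_\omega))/P_\omega$ and $G_{12}=1/P_\omega$. Therefore

$$\vartheta:=\frac{\Gamma_{11}(1/2)}{\Gamma_{11}(0)}=\frac\beta{1-\beta}\cdot\frac{|2+\ell(1+z_{1/2})|^2\,|k_2+z_{1/2}|^2\,P_0^2}{(1+\ell)^2\,(2+\ell(k_2+\ell))^2\,|P_{1/2}|^2},$$

$$\frac1{r_1}=\frac{(1+\vartheta)/g_1(0)}{1+\vartheta\,g_1(1/2)/g_1(0)} .$$

Since $\operatorname{Im}P_{1/2}\ge1$, the functions $\vartheta$, $1/g_1(0)$, and $g_1(1/2)$ are smooth and nonnegative for $k\in[0,2]^2$, up to and including $\ell=0$. So $1/r_1$ is smooth there as well. At $\ell=0$,

$$g_1(0)=\frac1s,\qquad g_1(1/2)=\frac s{s^2+1},\qquad\vartheta=\frac\beta{1-\beta}\cdot\frac{s^2(k_2^2+1/4)}{s^2+1}.$$

Let $r=r_1(\mathbf 1)$ and $\rho^\circ=r/(1-r)$, so that $F^\circ(\mathbf 1)=0$. Then

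$$(\partial_1-\partial_2)F_1^\circ(\mathbf 1)=r(1-2r)-(\partial_1-\partial_2)r_1(\mathbf 1).\tag{6}$$

For $\ell=0$ and $s=2$ we have $r_1=\frac12-\frac{\vartheta}{10(1+\vartheta)}$. At $k=\mathbf 1$, we have $\vartheta/(1+\vartheta)=\beta$ and $(\partial_1-\partial_2)\log\vartheta=-8/5$. Hence (6) equals

$$\frac{\beta(5-\beta)}{50}-\frac{4\beta(1-\beta)}{25}=\frac{\beta(7\beta-3)}{50}.$$

This changes sign at $\beta=3/7$. For small $\ell>0$, we can therefore choose $\beta=\beta(\ell)\to3/7$ so that (6) vanishes. Along this choice,

$$r\to\tfrac{16}{35},\qquad\rho^\circ\to\tfrac{16}{19},\qquad\tau\to-\tfrac2{35},\qquad a_{1/2}^{-4}\to-\tfrac7{16}+\tfrac32\mathrm i,$$

which proves item 3.

At $(\ell,\beta)=(0,3/7)$ we have $\vartheta\le3/4$ on $[0,1]^2$. Consequently,

$$\frac1{r_1(k)}\le s+\frac{3s}{7s^2+4},$$

with equality at $k=\mathbf 1$. The right side has derivative at least $1/4$ in $s$, so $1/r_1(k)\le1/r-(2-s)/4$. Now $1/r_1$ converges in $C^1$ as $\ell\to0$, and $\|k-\mathbf 1\|_1=2-s$. Thus $1/r_1(k)\le1/r-(2-s)/8$ for small $\ell>0$, which gives

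$$r_1(k)-r\ge r^2(2-s)/8\ge(2-s)/40 .$$

As $\rho^\circ<1$, the first term of $F_1^\circ$ in (1) is at most $r$ for $k_1\le1$. This proves item 2. It also gives $\lambda:=\partial_1F_1^\circ(\mathbf 1)\ge1/40$, and item 1 follows because (6) vanishes. ∎

Fix these constants and write $a=a_{1/2}$. By item 3, we can choose the sign in $\zeta=\pm\mathrm i\,\bar a^2/|a|^2$ so that

$$\operatorname{Re}(a^2\zeta)=0,\qquad\chi:=\tfrac13\beta\tau\operatorname{Re}(a^2\bar\zeta)>0.\tag{7}$$

We assign a pair of players $p+,p-$ to each vertex $p$ of the polymatrix game. Let $E$ be the adjacency matrix of its graph. Call a real matrix $H^0\succeq0$ and a Hermitian matrix $H\succeq0$ *admissible* if both have unit diagonal and

$$H^0_{pq}=0,\qquad H_{pq}=(\zeta C_{pq}+\bar\zeta C_{qp})/6\qquad\text{on every edge }\{p,q\}.$$

For admissible matrices and a small rational $\alpha>0$, set

$$L=I\otimes L^\circ-\alpha E\otimes\mathbf 1\mathbf 1^T,\quad Q_0=H^0\otimes Q_0^\circ,\quad Q_{1/2}=H\otimes Q_{1/2}^\circ,\quad\bar k_i=1+\alpha^2 .$$

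Define the weights by

$$\frac{\rho_{p\pm}}{1+\rho_{p\pm}}=r_{p\pm}(\mathbf 1)\pm2\alpha^3\chi c_p.\tag{8}$$

In the next lemma, all constants in $O(\cdot)$ are absolute. Errors in $\Gamma$ are measured entrywise, and other matrix errors in the maximum absolute row sum norm $\|\cdot\|_\infty$.

**Lemma 3 (Simulation of a polymatrix game).** *Let $\alpha$ be below a sufficiently small absolute constant. Then $\rho_i=\rho^\circ+O(\alpha^2)$. For $k=\mathbf 1+O(\alpha^2)$, we have $X_i=1+O(\alpha^2)$ and*

$$DF(k)=\mathcal J+O(\alpha^2),\qquad\mathcal J:=\lambda I\otimes\mathbf 1\mathbf 1^T+\alpha\chi\,C\otimes\mathbf d\mathbf d^T.\tag{9}$$

*If the profile $k_{p\pm}=1+\alpha^2(\sigma_p\pm y_p)$ is $\alpha^4$-stationary, then for every $p$ we have $\sigma_p=O(\alpha)$, $|y_p|\le1+O(\alpha)$, and*

$$(Cy+c)_p=O(\alpha)\quad\text{or}\quad y_p=-\operatorname{sign}(Cy+c)_p+O(\alpha).\tag{10}$$

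**Proof.** *Uniform bounds.* The matrix $L$ has nonpositive off-diagonal entries and row sums at least $\ell-6\alpha\ge\ell/2$. A Neumann expansion about the diagonal gives, for all $\omega$ and $k\ge0$,

$$|G_{ij}(\omega)|\le(L^{-1})_{ij},\qquad\|L^{-1}\|_\infty\le2/\ell.\tag{11}$$

The entries of $Q_\omega$ are bounded. By the resolvent identity, $G$ and $\Gamma$ are within $O(\alpha)$ of their values at $\alpha=0$. In particular, $X_i$ is bounded away from zero on $[0,2]^{2m}$. The derivative of $G$ in a direction $v$ is $-G\operatorname{diag}(v)G$. Hence the second derivatives of $r_i$ are $O(1)$ as bilinear forms for the maximum norm.

*The Jacobian.* At $k=\mathbf 1$, with $G^\circ$ the resolvent of one pair,

$$G(\omega)=I\otimes G^\circ(\omega)+\alpha a_\omega^2\,E\otimes\mathbf 1\mathbf 1^T+O(\alpha^2),$$

$$\Gamma(0)=(1-\beta)\big(H^0+2\alpha a_0(EH^0+H^0E)\big)\otimes\mathbf 1\mathbf 1^T+O(\alpha^2),\qquad\Gamma(1/2)=\beta H\otimes\mathbf d\mathbf d^T .$$

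Since $H^0$ vanishes on edges, $EH^0$ has zero diagonal. The diagonal blocks of $G$ and $\Gamma$ therefore differ from those of an isolated pair by $O(\alpha^2)$. The same is then true of $X_i$, $r_i$, $\rho_i$, and the diagonal blocks of $DF$.

For adjacent $p,q$, only the second term of (2) at frequency $1/2$ is of first order in $\alpha$. By (7), its contribution to block $(p,q)$ is

$$2\tau\alpha\beta\operatorname{Re}(a^2H_{qp})\,\mathbf d\mathbf d^T=\alpha\chi C_{pq}\,\mathbf d\mathbf d^T .$$

The remaining blocks have total row sum $O(\alpha^2)$. This proves (9) at $k=\mathbf 1$, and the bound on second derivatives extends it to $k=\mathbf 1+O(\alpha^2)$.

*Localization.* Apply $F^\circ$ to each pair separately. By (2) and the uniform bounds, $DF-DF^\circ=O(\alpha)$ on $[0,2]^{2m}$. By (8), $F(\mathbf 1)=O(\alpha^3)$.

Let $k$ be $\alpha^4$-stationary and $t=\|k-\mathbf 1\|_\infty$. If $t>\alpha^2$, then $k_i=1-t$ for some $i$. Apply item 2 of Lemma 2 at $\min(k,\mathbf 1)$, which is within $\alpha^2$ of $k$. With (4), this gives

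$$-\alpha^4\le F_i(k)\le-t/40+O(\alpha^2)+O(\alpha t).$$

Hence $t=O(\alpha^2)$, that is, $\sigma$ and $y$ are $O(1)$.

*Decoding.* Equations (8) and (9) now give

$$F_{p\pm}(k)=2\alpha^2\big(\lambda\sigma_p\pm\alpha\chi(Cy+c)_p+O(\alpha^2)\big).\tag{12}$$

Both values are at most $\alpha^4$ by (4). Adding them gives $\sigma_p\le O(\alpha^2)$. The smaller gain in the pair is therefore below $\bar k_i-\alpha^4$, so its field is at least $-\alpha^4$. This gives $\sigma_p\ge-O(\alpha)$. Feasibility then yields $|y_p|\le1-\sigma_p\le1+O(\alpha)$.

Suppose $(Cy+c)_p$ exceeds a large enough constant times $\alpha$. Then (12) and $F_{p+}\le\alpha^4$ imply $F_{p-}<-\alpha^4$. By (4), $\sigma_p-y_p\ge1-\alpha^2$, so $y_p=-1+O(\alpha)$. The opposite sign is symmetric. ∎

It remains to generate the two disturbances from the initial state of a symmetric network. We call the $2m$ players above the *core*.

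**Lemma 4 (Realization by a symmetric network).** *Fix $\alpha$ as in Lemma 3 and $\eta>0$. There are constants $U,\kappa_0,\gamma>0$ with the following property. For each of the restrictions (a), (b), (c), one can construct from $(C,c)$, in polynomial time, a $U$-bounded game with strictly diagonally dominant $A$ that satisfies the restriction. It consists of the core, with the same action sets, and auxiliary players with $\rho_i=0$. For some admissible $H^0,H$, its quantities $\tilde X,\tilde F$ satisfy*

$$|\gamma^2\tilde X_i-X_i|,\quad|\tilde F_i-F_i|,\quad|\partial_j\tilde F_i-\partial_jF_i|\ \le\ \eta$$

*at every action profile and for all core players $i,j$.*

**Proof.** Since $X_i$ is bounded away from zero, it suffices to approximate $X_i$, $\partial_jX_i$, and $\partial_j\partial_iX_i$, and to round the weights (8) to rationals. We show that these approximations can be made arbitrarily accurate, uniformly in $m$.

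*Step 1: local sources.* Take $H^0=I$, and let $H$ vanish off the diagonal and the edges. For each edge $\{p,q\}$, put $h=(e_p+3\overline{H_{pq}}\,e_q)/\sqrt3$. The matrix $hh^*$ has $(p,q)$ entry $H_{pq}$ and diagonal entries at most $1/3$. Summing over edges and filling up the diagonal gives $H$, so $H\succeq0$. It follows that

$$Q_\omega=\sum_{s:\,\omega_s=\omega}h_sh_s^* .$$

Here each *source* $s$ has a frequency $\omega_s\in\{0,1/2\}$ and a vector $h_s$ with bounded entries, real if $\omega_s=0$. Each $h_s$ is supported on one pair or on two adjacent pairs, and each pair meets at most five sources.

For (b), color the sources of each frequency with $O(1)$ colors, so that sources meeting equal or adjacent pairs get different colors. Replace each color class by one source, the sum of its vectors. This changes no diagonal or edge entry of $H^0$ or $H$. The matrices remain admissible, and there are now $O(1)$ sources in total.

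*Step 2: decaying signals.* In (a) and (c), take independent centered amplitudes $\xi_s$ of variance one, and rates $\nu_s=\nu$. In (b), number the sources $s=1,2,\dots$, take one common amplitude $\xi_s=\xi$, and set $\nu_s=\nu^s$. Define

$$\varphi_s(t)=\begin{cases}\sqrt{2\nu_s}\,e^{-\nu_st},&\omega_s=0,\\ 2\sqrt{\nu_s}\,e^{(-\nu_s+\mathrm i/2)t},&\omega_s=1/2,\end{cases}\qquad w(t)=\sum_s\xi_s\operatorname{Re}\big(h_s\varphi_s(t)\big).$$

Drive the core from rest by $\dot x=-(K+L)x+w$. With $d\mathcal Q=\frac1{2\pi}\mathbb E[\hat w\hat w^*]\,d\omega$, where $\hat w$ is the Fourier transform,

$$\mathbb E\int_0^\infty x_i^2\,dt=\sum_{j,l}\int G_{ij}\overline{G_{il}}\,d\mathcal Q_{jl}.\tag{13}$$

Each entry of $\hat w$ combines boundedly many kernels $\sqrt{\nu_s}/(\nu_s+\mathrm i(\omega\mp\omega_s))$ from a fixed finite list. As $\nu\to0$, the squared modulus of such a kernel tends weakly to $\pi\delta_{\pm\omega_s}$. A product of two kernels tends to zero in $L^1$ if their centers differ or the ratio of their widths tends to zero. Hence

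$$\mathcal Q\to Q_0\,\delta_0+\tfrac12Q_{1/2}\,\delta_{1/2}+\tfrac12\overline{Q_{1/2}}\,\delta_{-1/2}.$$

The convergence is uniform over entries, and over test functions with supremum and Lipschitz constant at most one.

By (11) and $\partial_\omega G=-\mathrm iG^2$, the suprema and Lipschitz constants of the test functions in (13) have sum $O(1)$ over $j,l$. The same holds after one or two derivatives in $k$. Since $G(-\omega)=\overline{G(\omega)}$, the expression (13) and these derivatives converge uniformly to $X_i$ and its derivatives. Fix a small $\nu$.

*Step 3: chains of nodes.* By completeness of the Laguerre functions, the functions $t^je^{-2t}$ span a dense subspace of $L^2(0,\infty)$. Replace each of the finitely many distinct $\varphi_s$ by a close approximation using $j\le N$. By Cauchy–Schwarz, each $\mathcal Q_{jl}$ changes arbitrarily little in total variation.

For each independent amplitude $\xi$, introduce a chain

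$$\dot v_0=-2v_0,\qquad\dot v_j=-2v_j+v_{j-1}\quad(1\le j\le N).$$

Its *head* starts at $v_0(0)=\Theta\xi$ and its other nodes start at zero, so $v_j=\Theta\xi\,t^je^{-2t}/j!$. The input is then $w=Bv$ for a real matrix $B$ with $O(N+1)$ nonzero entries per row. Choose the integer constant $\Theta$ large enough that $\|B\|_\infty\le\ell/4$.

For (c), use two chains per amplitude, started at $\pm\Theta\xi$. Take positive coefficients from the first and negative coefficients from the second, so that $B\ge0$ entrywise.

The core and the chains form a system with state matrix $-(T+K)$, where the chain gains are zero for now. Each row of $T$ is diagonally dominant with margin at least $\ell/4$. The initial covariance $\Sigma_T$ is supported on the heads.

*Step 4: restoring symmetry.* Take a small rational $\gamma>0$ and round $B$ to multiples of $\gamma$. Let $\mu=m$ in (b) and $\mu=1$ otherwise. Let $S$ be diagonal, with entry $\gamma^{-1}$ on the core and $\mu\gamma^{j-N-2}$ on each node $v_j$.

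Define $-A$ to have the same diagonal and the same core block as $T$. For each other nonzero entry $T_{ij}$, set

$$-A_{ij}=-A_{ji}=T_{ij}\,S_{ii}/S_{jj}.$$

The ratio $S_{ii}/S_{jj}$ equals $\gamma$ along a chain and is at most $\gamma/\mu$ on a link from a chain to the core. Thus $A$ is symmetric and, for small $\gamma$, diagonally dominant with margin at least $\ell/4$. Moreover, $-S^{-1}AS$ differs from $T$ only by the entries $T_{ij}(S_{ii}/S_{jj})^2$ in the positions $(j,i)$. Their absolute row sums are $O(\gamma^2)$.

Put $\kappa_0=\Theta^2\gamma^{-2N-4}$. In (a) and (b), give each head variance $\mu^2\kappa_0$. In (c), give each pair of heads covariance $I+\kappa_0\mathbf d\mathbf d^T$. All other variances are one and all other covariances are zero. Then $S^{-1}\Sigma S^{-1}=\Sigma_T+O(\gamma^2)$ entrywise. Make each chain node a player with $\rho_i=0$ and $\bar k_i=\gamma$.

In the coordinates $S^{-1}x$, the closed-loop matrix $-M'$ is within $O(\gamma)$ of that in Step 3, in the norm $\|\cdot\|_\infty$. Here constants may depend on $N$ and $\Theta$. Diagonal dominance gives $\|e^{-tM'}\|_\infty\le e^{-\ell t/8}$. So the solution of $M'Y+YM'^T=Z$ satisfies

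$$\max_{i,j}|Y_{ij}|\le(4/\ell)\max_{i,j}|Z_{ij}|.$$

Apply this to the Lyapunov equation for the integrated state covariance and to its first two derivatives in $k$. It shows that $\gamma^2\tilde X_i$ and its derivatives are within $O(\gamma)$ of their values in Step 3.

None of $\nu,N,\Theta,\gamma$ depends on $m$. The game therefore satisfies the required restriction and, by Gershgorin's theorem, is $U$-bounded for a constant $U$. The finitely many real constants in the construction are needed only to fixed precision, so it runs in polynomial time. ∎

**Proof of Theorem 1.** Fix a small constant $\alpha$. Apply Lemma 4 with $\eta=\alpha^4/2$, and put $\varepsilon_0=\eta^2/(4U^2)$. By Lemma 1, every $\varepsilon_0$-Nash equilibrium is $\eta$-stationary for $\tilde F$. Its core is therefore $\alpha^4$-stationary for $F$.

Read off $y_p=(k_{p+}-k_{p-})/(2\alpha^2)$ and clip it to $[-1,1]$. By Lemma 3, all regrets (5) are $O(\alpha)$. For small enough $\alpha$, this solves the polymatrix problem and proves hardness.

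For membership, the map $k\mapsto[k-F(k)]$ is computable in polynomial time through Lyapunov equations. By (2), its Lipschitz constant is $\mathrm{poly}(n,U,\kappa)$. Finding a point that such a map moves by at most a prescribed amount is in PPAD (Etessami and Yannakakis, 2010, Proposition 2.2). Item 2 of Lemma 1 completes the proof. ∎

**Remark 1 (Other forms of the lower bound).** In the hard instances $\Sigma\succeq I$, so $J_i\ge1/(4U)$ by (3). Constant additive accuracy is therefore hard as well. In (a), the change of coordinates $x\mapsto\Sigma^{-1/2}x$ multiplies each cost by a constant. Hence hardness also holds for a white initial state if $A$ is only required to be diagonally similar to a symmetric negative definite matrix. □

### 3.2 Uniqueness of Nash Equilibrium Near White Noise

Small deviations from whiteness could in principle accumulate over a large network. The next result gives a margin that depends on neither $n$ nor $A$.

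**Theorem 2 (Dimension-free uniqueness).** *Under Assumption 1, if $\kappa\le5/4$, then the game has exactly one pure strategy Nash equilibrium.*

The special case $\Sigma=I$ contains Conjecture 1 of Jiang et al. (2023).

A player with $\rho_i=0$ always chooses $\bar k_i$, so we fix those coordinates. For the others, put

$$\theta_i=\log k_i,\qquad q_i=k_ir_i,\qquad\Psi_i(\theta)=\log(\rho_ik_i^2)-\log\frac{q_i}{1-q_i}.$$

We have $0<q_i\le\phi_i:=k_if_i<1$ because $K\prec M$. By (1), $\Psi_i$ has the sign of $F_i$.

**Lemma 5 (Weighted positivity).** *If $\kappa\le5/4$, then at every $\theta$ we have $r_i/f_i\in[4/9,5/9]$, and there are weights $d_i\in[\phi_i/6,\phi_i]$ such that*

$$\sum_id_iv_i\,(D\Psi\,v)_i\ge\frac1{30}\sum_id_iv_i^2\qquad\text{for all }v.$$

**Proof.** Rescale $\Sigma$ so that $\Sigma=I+\Delta$ with $\|\Delta\|_2\le1/9$. Put $w_i=2X_i/f_i$ and $t_i=r_i/f_i$. By (3) and $0\le g_i\le f_i$, both $w_it_i$ and $w_i(1-t_i)$ lie in $[4/9,5/9]$. Hence so does $t_i$. It follows that $d_i:=w_iq_i(1-q_i)$ lies in $[\phi_i/6,\phi_i]$.

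Extend $v$ by zero on the fixed coordinates, and define

$$z_i=\sqrt{k_i}\,M^{-1/2}e_i,\quad V=\operatorname{diag}(k_iv_i),\quad B=M^{-1/2}VM^{-1/2}=\sum_iv_iz_iz_i^T .$$

Then $\|z_i\|^2=\phi_i$ and $\sum_iz_iz_i^T\preceq I$. In this proof, write $a^2=\sum_i\phi_iv_i^2$ and $b=\|B\|_F$.

Split $\Gamma=GG^*+G\Delta G^*$ in (2). By (3), the first part contributes $-\frac12(f_i-r_i)\partial_jf_i$. Therefore

$$d_i(D\Psi\,v)_i=w_iq_i(1-2q_i)v_i+(1-t_i)\,z_i^TBz_i+\mathcal E_i,\tag{14}$$

$$\mathcal E_i=\frac{2k_i}{f_i}\Big\langle\operatorname{Re}\big((GVG)_{ii}\big)(G\Delta G^*)_{ii}+2(g_i-r_i)\operatorname{Re}(GVG\Delta G^*)_{ii}\Big\rangle .$$

We multiply (14) by $v_i$, sum over $i$, and bound the three terms.

*First term.* We have $b^2=\sum_{i,j}v_iv_j(z_i^Tz_j)^2$ and $\sum_{j\ne i}(z_i^Tz_j)^2\le\phi_i(1-\phi_i)$. Thus $b^2\ge a^2-2\sum_i\phi_i(1-\phi_i)v_i^2$. Also,

$$w_iq_i(1-2q_i)\ge\phi_i\big(\tfrac49(1-\phi_i)-\tfrac5{81}\phi_i\big)\ge\phi_i\big(\tfrac12(1-\phi_i)-\tfrac5{81}\big).$$

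So the first term contributes at least $(a^2-b^2)/4-5a^2/81$.

*Second term.* We have $\sum_iv_iz_i^TBz_i=b^2$ and $\sum_i|v_i|\,|z_i^TBz_i|\le ab$. As $|t_i-\frac12|\le\frac1{18}$, this term contributes at least $b^2/2-ab/18$.

*Third term.* Put $R(\omega)=MG(\omega)$, $W(\omega)=M(M^2+\omega^2I)^{-1}$, and $\beta_i^2=\langle\|W^{1/2}BRz_i\|^2\rangle$. In an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_j$,

$$\sum_i\beta_i^2\le\big\langle\|W^{1/2}BR\|_F^2\big\rangle=\sum_{j,l}B_{jl}^2\frac{\lambda_l}{2(\lambda_j+\lambda_l)}=\frac{b^2}4.\tag{15}$$

The last equality uses the symmetry of $B$.

Next, $k_i(GVG)_{ii}=z_i^TRBRz_i$. We bound its supremum over $\omega$ by the standard device of integrating the derivative. In the same eigenbasis, $R'$ is diagonal and its absolute value is $W$. Also $R(\infty)=0$ and $\int_0^\infty W\,d\omega=\frac\pi2I$. By Cauchy–Schwarz,

$$\sup_\omega|z_i^TRBRz_i|\le2\int_0^\infty\|W^{1/2}z_i\|\,\|W^{1/2}BRz_i\|\,d\omega\le\pi\sqrt{2\phi_i}\,\beta_i .$$

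By (3), the first part of $\mathcal E_i$ is thus at most $\frac\pi9\sqrt{2\phi_i}\,\beta_i$ in absolute value.

For the second part, use $|g_i-r_i|\le5f_i/9$ and $\sqrt{k_i}\,\|e_i^TGVG\|=\|W^{1/2}BRz_i\|$. Cauchy–Schwarz and (3) give the bound $\frac{10}{81}\sqrt{2\phi_i}\,\beta_i$. With (15),

$$\sum_i|v_i\mathcal E_i|\le\frac{\pi+10/9}{9\sqrt2}\,ab\le\Big(0.39-\frac1{18}\Big)ab .$$

The sum of the three terms is therefore at least

$$\Big(\frac14-\frac5{81}\Big)a^2+\frac{b^2}4-0.39\,ab\ \ge\ \Big(\frac14-\frac5{81}-0.39^2\Big)a^2\ \ge\ \frac{a^2}{30}.$$

Since $d_i\le\phi_i$, the lemma follows. ∎

**Proof of Theorem 2.** By Lemma 5, all principal minors of $D\Psi$ are positive. A differentiable map with this property on a rectangle is a *P-function* (Gale and Nikaido, 1965; Moré and Rheinboldt, 1973). This means that any two distinct points $\theta,\theta'$ satisfy

$$(\theta_i-\theta_i')\big(\Psi_i(\theta)-\Psi_i(\theta')\big)>0\quad\text{for some }i.\tag{16}$$

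At an equilibrium, all gains are positive and $\Psi_i\le0$, with equality unless $k_i=\bar k_i$. For two equilibria, every product in (16) is therefore nonpositive, so they coincide. Existence is given by Lemma 1. ∎

## 4. Decentralized Learning of Nash Equilibrium

### 4.1 Instability of Projected Gradient Descent

Jiang et al. (2023) propose the following update with $h=1$:

$$k_i^{(l)}=\big[k_i^{(l-1)}-h\,\partial_iJ_i(k^{(l-1)})\big]_0^{\bar k_i}.\tag{17}$$

Our construction gives an obstruction to this rule that needs no complexity assumption.

**Theorem 3 (A unique but unstable equilibrium).** *There is a game with strictly diagonally dominant $A$ and $\Sigma=\operatorname{diag}(\kappa,1,\dots,1)$ that has exactly one pure strategy Nash equilibrium, and this equilibrium is an unstable fixed point of (17) for every $h>0$.*

**Proof.** We simulate the three-player matching pennies game of Jordan (1993). Take $m=3$, $c=0$, and $(Cy)_p=y_{p+1}$, with indices modulo 3. Apply Lemma 4 with restriction (b), a small $\alpha$, and $\eta=\alpha^4$.

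At any equilibrium, the auxiliary players use their upper bounds and (10) holds. If some $|y_p|$ exceeded the $O(\alpha)$ threshold in (10), the signs of $y$ would alternate around a cycle of length three, which is impossible. So the core profile is $\mathbf 1+O(\alpha^3)$. It is interior, and the core field $\tilde F$ vanishes there.

Throughout this neighborhood, the core Jacobian is $\mathcal J+O(\alpha^2)$. The matrix $\mathcal J$ is normal, with eigenvalues $2\lambda$ and $2\alpha\chi e^{2\pi\mathrm ij/3}$ for $j=0,1,2$. Every average of the Jacobian along a segment is therefore invertible, which proves uniqueness.

The core costs agree up to a factor $1+O(\alpha^2)$, and $\partial_iJ_i=2J_i\tilde F_i$. At the equilibrium, the Jacobian of the core gradients is thus a positive multiple of $\mathcal J+O(\alpha^2)$. By the Bauer–Fike theorem and continuity of eigenvalues, it has an eigenvalue $z$ with $\operatorname{Re}z<0$.

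Under (17), the auxiliary gains stay at their upper bounds, and the core projection is locally inactive. The linearized update has the eigenvalue $1-hz$, whose modulus exceeds one for every $h>0$. ∎

### 4.2 A Convergent Rule Near White Noise

The weights in Lemma 5 depend on the action profile, so the lemma does not give global monotonicity. We instead use a continuation method, which each player can run alone.

Players with $\rho_i=0$ use $\bar k_i$. The others start at any point $\theta^{(0)}$ of

$$\Omega=\prod_i\big[-\log(6U^2),\ \log\bar k_i\big].$$

During phase $j=1,\dots,T$, they perform $T$ steps of

$$\theta_i\leftarrow\Big[\theta_i-h\big(\Psi_i(\theta)-(1-j/T)\,\Psi_i(\theta^{(0)})\big)\Big],\tag{18}$$

with projection onto $\Omega$. The last phase continues indefinitely. By (1), player $i$ can compute $\Psi_i$ from $k_i$, $\rho_i$, $J_i$, and $\partial_iJ_i$. We assume that it observes its own cost and marginal cost exactly.

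**Theorem 4 (Polynomial convergence).** *For $U$-bounded games with $\kappa\le5/4$, one can choose $h$ and $T$, depending only on $n$ and $U$, so that (18) is within distance $\varepsilon\in(0,1)$ of the Nash equilibrium after $\mathrm{poly}(n,U)\log(2/\varepsilon)$ steps.*

**Proof.** Let $\Phi_j$ be the update map of phase $j$, defined also for $j=0$. It has a fixed point $\theta_j^*$ by Brouwer's theorem, and only one by (16). We have $\theta_0^*=\theta^{(0)}$. On a lower face of $\Omega$,

$$F_i\le\frac1{6U}-\frac2{9U}<0 .$$

So $\theta_T^*$ lies on no lower face and is the Nash equilibrium.

On $\Omega$ we have $1/(2U)\le f_i\le U$ and $1/\mathrm{poly}(U)\le q_i\le5/9$. Also $\|G(\omega)\|_2\le(U^{-2}+\omega^2)^{-1/2}$. Hence $1/d_i$, $\Psi$, and the first two derivatives of $\Psi$ are bounded by $\mathrm{poly}(n,U)$.

Freeze the weights at $\theta_{j-1}^*$ and use the norm $\|v\|_d^2=\sum_id_iv_i^2\le\|v\|_2^2$. By Lemma 5, there is a radius $\varrho=1/\mathrm{poly}(n,U)$ such that $\Psi$ is $\frac1{60}$-strongly monotone on the $\varrho$-ball about $\theta_{j-1}^*$ in $\Omega$. Let $\Lambda\le\mathrm{poly}(n,U)$ bound its Lipschitz constant in all these norms, and take $h=1/(60\Lambda^2)$. Projection onto a box is nonexpansive in $\|\cdot\|_d$. So $\Phi_j$ has Lipschitz constant at most $1-h/120$ on the ball.

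For a large enough $T=\mathrm{poly}(n,U)$,

$$\|\Phi_j(\theta_{j-1}^*)-\theta_{j-1}^*\|_d\le h\|\Psi(\theta^{(0)})\|_2/T\le h\varrho/120 .$$

Thus $\Phi_j$ maps the ball into itself, and the ball contains $\theta_j^*$. Choose $T$ also so that $2(1-h/120)^T\le\min_i\sqrt{d_i}$ throughout $\Omega$. Then a phase that starts within Euclidean distance $\varrho$ of $\theta_{j-1}^*$ ends within Euclidean distance $\varrho$ of $\theta_j^*$. By induction, the last phase starts in its contraction ball, where it converges geometrically with ratio $1-h/120$. ∎

## 5. Conclusions and Outlook

The tractability of fully decentralized gain selection in symmetric networks depends on the initial covariance. For bounded games with condition number at most $5/4$, the equilibrium is unique and can be learned efficiently from local information. At a larger constant condition number, finding it is PPAD-complete, even with independent initial states, bounded degree, and strict diagonal dominance.

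The constant $\kappa_0$ comes from approximation arguments. We have not estimated it, and it is presumably very large. It remains open where uniqueness first fails, and whether hardness begins at the same point. Restriction (c) uses correlations between pairs of nodes, so the complexity for Laplacian networks with independent initial states is also open.
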